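# Sparse Poisson Recovery with Unknown Amplitude: The Asymptotically Exact Restricted Eigenvalue Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** A nonnegative $k$-sparse signal is observed through Poisson counts and decoded by maximum likelihood (ML) over a nonnegative $\ell_1$ ball. Motamedvaziri, Rohban and Saligrama measure identifiability in this model by a Restricted Likelihood Perturbation (RLP) constant, which they bound using the Restricted Eigenvalue (RE) condition of order $k$. Their proof needs the radius of the ball to equal the amplitude of the signal. We determine what RE gives when the radius is only an upper bound.

Consider matrices with entries in $[0,1]$ that satisfy RE of order $K$ with a fixed constant $\gamma<1/4$. We find the exact limit of their worst RLP constant as $k\to\infty$ and $K/k\to t$. It is positive precisely when $t$ exceeds an explicit threshold $\tau(\gamma)$, and $\tau(\gamma)\sim1/(16\gamma^2)$ as $\gamma\to0$. For large $K=k$, RE implies RLP above a critical constant $\gamma_c\in[9/64,1/7)$ and does not imply it below. For large $k$ and positive background, ML keeps the rate $\sqrt{k\log p/n}$ when $t>\tau(\gamma)$. When $t<\tau(\gamma)$, there are binary matrices on which every ML solution loses the whole signal as $n\to\infty$.

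## I. Introduction

This paper concerns the recovery of a $k$-sparse vector $w^*\in\mathbb R_+^p$ from independent counts
$$y_i\sim\operatorname{Poisson}(\lambda_0+a_i^\top w^*),\qquad i=1,\dots,n.$$
The background $\lambda_0>0$ and the sensing matrix $A=[a_1,\dots,a_n]^\top\in[0,1]^{n\times p}$ are known. Motamedvaziri, Rohban and Saligrama [1] maximize the likelihood over nonnegative vectors of $\ell_1$ norm at most $s$. Their analysis rests on the RLP constant, which measures how fast the expected loss grows away from $w^*$. Their Theorem 2 states that RE of order $k$ with constant $\gamma$ gives an RLP constant of order $\gamma/s$.

The definition of RLP covers all sparse signals with $\|w^*\|_1\le s$. The proof of that theorem covers those with $\|w^*\|_1=s$, because only then is the error known to lie in the RE cone. One might expect the difference to be harmless, since nonnegativity often regularizes by itself.

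A simple design shows otherwise. Let each row have ones in a random three quarters of the first $k$ columns, and in a random quarter of the many remaining columns. A flat signal on the first block produces the same rates as a flat signal of three times the amplitude on the second. So the RLP constant is zero. Yet for large $k$ and $n$ this matrix satisfies RE of order $k$ with any fixed $\gamma<9/64$.

We ask how strong an RE condition must be to exclude all such examples, and answer the question exactly for large $k$. Theorem 1 gives the best RLP constant for every limiting ratio of RE order to sparsity. Theorem 2 shows that the same threshold separates success from failure of the ML decoder. Theorem 3 gives the cost of overestimating the amplitude by a given amount.

Section II sets up the problem and Section III states the results. Section IV outlines the proofs, Section V evaluates the threshold, and Section VII contains the remaining proofs.

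### A. Related Work

The later analysis by the same authors [2] takes the amplitude as given. In mixture density estimation [3] the weights sum to one, so the issue does not arise. Chatterjee [4] showed that an oversized radius can slow the prediction rate of the constrained LASSO. In our examples the predictions converge while the parameter estimate does not.

Recovery from nonnegativity was studied by Donoho and Tanner [5] and by Bruckstein, Elad and Zibulevsky [6]. Meinshausen [7] and Slawski and Hein [8] treat noise, using compatibility or RE conditions on an enlarged cone. The closest result is Theorem 4 of Kueng and Jung [9]. It requires that a null space constant, multiplied by the condition number of a positive vector in the row span, be less than one. Applied directly to the column means, with Lemma 5 below, it shows that some order $K=O(k/\gamma^3)$ suffices. We find the exact asymptotic requirement, which is about $k/(16\gamma^2)$ for small $\gamma$.

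Writing a vector as the mean of random sparse vectors is Maurey's method [10]. It was applied to RE by Rudelson and Zhou [11] and by Oliveira [12]. Cai and Zhang [13] used a related decomposition to find sharp restricted isometry constants. Counterexamples with a planted null direction appear there and in [14]. Our additional step is to optimize over coordinatewise randomizations into the RE cone. The dual of that problem gives both the bound and the matrices that attain it.

### B. Applications

In the eMarketing model of [1], the amplitude is the total weight of the advertisement sites, which is itself unknown. Our results say when RE allows an upper bound to be used in its place. They do not cover the explosive identification model of [1], whose sensing entries are negative.

## II. Problem Setup

### A. Notation

We write $x_+=\max(x,0)$ and use the following notation:

- $\Theta_s=\{w\ge0:\|w\|_1\le s\}$ and $\Gamma_k=\{w\ge0:\|w\|_0\le k\}$.
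- $\lambda_i(w)=\lambda_0+a_i^\top w$ and $\lambda_{\max}=\lambda_0+s$.
- $\|u\|_A^2=\|Au\|_2^2/n$.
- $m_j=\frac1n\sum_i a_{ij}$ is the mean of column $j$, and $m=(m_j)_{j\le p}$.
- $Q(w)=\frac1n\sum_i[\lambda_i(w)-y_i\log\lambda_i(w)]$ and $\overline Q=\mathbb EQ$.

The numbers $\lambda_0,s>0$ are fixed in all limits.

### B. Problem Formulation

Both definitions below are those of [1].

**Definition 1 (RE).** For an integer $K\ge1$, let $\mathbb C_K$ be the set of vectors $u$ with $\|u_{S^c}\|_1\le\|u_S\|_1$ for some $|S|\le K$. Let $\mathcal A(K,\gamma)$ be the set of matrices of any size, with entries in $[0,1]$, such that
$$q(u):=\|u\|_A^2-\gamma\|u\|_2^2\ge0\quad\text{for all }u\in\mathbb C_K.$$

Taking $u=e_j$ gives $\gamma\le m_j\le1$. Averaging over $u=e_j-e_l$ gives $\gamma\le p/(4(p-1))$. We therefore assume $0<\gamma<1/4$ throughout.

**Definition 2 (RLP).** The RLP constant of $A$ is
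$$\beta_{s,k}(A)=\inf\left\{\frac{\overline Q(w)-\overline Q(w^*)}{\|w-w^*\|_2^2}:\ w^*\in\Gamma_k\cap\Theta_s,\ w\in\Theta_s\setminus\{w^*\}\right\},$$
where the expectation is taken under $w^*$.

Our goal is to compute the infimum of $\beta_{s,k}$ over $\mathcal A(K,\gamma)$.

### C. Regularized Maximum Likelihood

The decoder returns a minimizer $\widehat w$ of $Q$ over $\Theta_s$. Every statement about $\widehat w$ holds simultaneously for all minimizers. We measure the noise by
$$\sigma_n=\frac{\lambda_{\max}^{3/2}}{\lambda_0}\sqrt{\frac{\log(2p)}{n}}.$$

## III. Main Results

### A. Restricted Likelihood Perturbation

Put $v(x)=(x(1-x)-\gamma)_+$ and
$$H_{\alpha,b}(z)=\max\left\{\frac{(z-\alpha)_+^2}{4b},\ \frac{(z+\alpha)^2}{4b}-1\right\}.$$
Call $(\mu,\nu,z)$ *admissible* if $\mu\le1/2\le\nu$, $v(\mu)>0$, $v(\nu)>0$ and $z\ge0$. For $0\le\theta<\gamma$, define
$$G(\mu,\nu,z)=\frac{(z+c\alpha)^2}{4(b+\gamma-\theta)}-H_{\alpha,b}(z),\qquad \alpha=\sqrt{v(\mu)},\quad b=v(\nu),\quad c=\frac\nu\mu. \tag{1}$$
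Let $T(\gamma,\theta)$ be the supremum of $G$ over admissible triples, and let $\tau(\gamma)=T(\gamma,0)$. In the extremal matrices, $\mu$ and $\nu$ are the densities of ones in two blocks of columns.

**Theorem 1.** *Fix $\gamma\in(0,1/4)$, and let $k\to\infty$ with $K/k\to t\in(0,\infty)$.*

*(a) If $t<\tau(\gamma)$, then for all large $k$ some binary matrix in $\mathcal A(K,\gamma)$ has $\beta_{s,k}=0$.*

*(b) If $t\ge\tau(\gamma)$, the equation $T(\gamma,\theta)=t$ has a unique root $\theta^*\in[0,\gamma)$, and*
$$\inf_{A\in\mathcal A(K,\gamma)}\beta_{s,k}(A)\longrightarrow\frac{\theta^*}{2\lambda_{\max}}.$$
*The root is positive exactly when $t>\tau(\gamma)$.*

**Corollary 1.** *The function $\tau$ is continuous and strictly decreasing. It equals one at a point $\gamma_c\in[9/64,1/7)$. For $\gamma\le1/12$,*
$$1+\frac{(1-4\gamma)^3}{16\gamma^2}\le\tau(\gamma)\le1+\frac1{16\gamma^2}. \tag{2}$$

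**Remark:** For large $k$, the implication from RE of order $k$ to RLP therefore holds if $\gamma>\gamma_c$ and fails if $\gamma<\gamma_c$. It holds for every $\gamma$ if Definition 2 is restricted to $\|w^*\|_1=s$.

### B. Error of the Decoder

**Theorem 2.** *Fix $\gamma\in(0,1/4)$ and $t>0$. The following hold for all $k\ge k_0(\gamma,t)$.*

*(a) Suppose $t>\tau(\gamma)$ and $K\ge tk$. For every $A\in\mathcal A(K,\gamma)$, $w^*\in\Gamma_k\cap\Theta_s$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\|\widehat w-w^*\|_2\le C(\gamma,t)\,\sigma_n\sqrt k/\delta.$$

*(b) Suppose $t<\tau(\gamma)$ and $K\le tk$. Let $w^*$ equal $\gamma s/k$ on the first $k$ coordinates and zero elsewhere. For all large $n$ there are binary matrices in $\mathcal A(K,\gamma)$, with $n$ rows and $O(n^3)$ columns, such that $\|\widehat w\|_2\to0$ in probability as $n\to\infty$.*

**Remark:** In (b), no rule for choosing among minimizers helps. The noise makes the likelihood strictly prefer solutions that spread their mass thinly over wrong columns.

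The next result returns to the hypothesis $K=k$ of [1]. Write $\Delta=s-\|w^*\|_1$ for the excess radius.

**Theorem 3.** *(a) Suppose $k\ge4/\gamma$, $A\in\mathcal A(k,\gamma)$, $w^*\in\Gamma_k\cap\Theta_s$ and $\delta\in(0,1)$. With probability at least $1-\delta$,*
$$\|\widehat w-w^*\|_2\le\max\left\{\frac{144\,\sigma_n\sqrt k}{\gamma\delta},\ \frac{8\Delta}{\gamma\sqrt k}\right\}.$$

*(b) Suppose $\gamma\le1/10$, $k\ge k_0(\gamma)$ and $0\le\Delta<s$. Let $w^*$ equal $(s-\Delta)/k$ on the first $k$ coordinates and zero elsewhere. For all large $n$ there are binary matrices in $\mathcal A(k,\gamma)$, with $n$ rows and $O(n^3)$ columns, such that as $n\to\infty$,*
$$\|\widehat w-w^*\|_2\ge\min\left\{\|w^*\|_2,\ \frac{\Delta}{8\gamma\sqrt k}\right\}-o_P(1).$$

**Remark:** Under the conditions of (b), the second term in (a) is sharp up to a factor of 64 for $\Delta\le8\gamma\|w^*\|_1$. Overestimating the amplitude by the fraction $8\gamma$ can already cost the entire signal.

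## IV. Proof Sketch

### A. Restricted Likelihood Perturbation

Every error vector $w-w^*$ has at most $k$ negative entries. The lower bound in Theorem 1 thus reduces to a deterministic statement.

**Lemma 1.** *Fix $0\le\theta<\gamma$ and $t>T(\gamma,\theta)$. If $k\ge k_0(\gamma,\theta,t)$, $K\ge tk$ and $A\in\mathcal A(K,\gamma)$, then*
$$\|u\|_A^2>\theta\|u\|_2^2$$
*for every nonzero $u$ with at most $k$ negative entries.*

To prove it, we add mean-zero noise to $u$ so that the result lies in $\mathbb C_K$ with high probability. After removing one direction from the noise, a unit of variance in coordinate $j$ raises $\mathbb Eq$ by at most about $v(m_j)$. So $-q(u)$ is essentially bounded by the cost of the cheapest such noise. Lagrangian duality then leads to (1).

The lemma does not involve the noise model. For $\theta>0$ it also shows that nonnegative least squares, applied to $Aw^*+e$, has error at most $2\|e\|_2/\sqrt{\theta n}$.

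### B. Random Design

Fix $0\le\theta<\gamma$ and an admissible triple with $\mu$ rational and $\mu<\nu$. The matrix has a bright block $B$ of $\ell$ columns, followed by a dim block $D$ of $N$ columns. Here $N$ is the smallest integer at least $n^3$ for which $\mu N$ is an integer. Mark one column $j_0\in D$, and put
$$\nu_\ell=\lfloor\nu\ell\rfloor/\ell,\qquad d=\lfloor\sqrt{\theta\ell/\mu}\rfloor,\qquad\theta_\ell=\mu d^2/\ell.$$
Draw the rows independently, in two steps:

1. Place ones on a uniformly random subset of $D$ of size $\mu N$.
2. Place ones on a uniformly random subset of $B$ of size $\nu_\ell\ell\pm d\,a_{ij_0}$, using an independent fair sign.

The vector $u^\circ=-\mathbf 1_B+\frac{\nu_\ell\ell}{\mu N}\mathbf 1_D$ then satisfies
$$|a_i^\top u^\circ|=d\,a_{ij_0}. \tag{3}$$
For any vector $u$, let $X=\sum_{j\in B}u_j$ and $M=\nu_\ell X+\mu\sum_{j\in D}u_j$, and define
$$q_0(u)=M^2+\nu_\ell(1-\nu_\ell)\Big(\|u_B\|_2^2-\frac{X^2}\ell\Big)+\theta_\ell\frac{X^2}\ell+\mu(1-\mu)\|u_D\|_2^2.$$

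**Lemma 2.** *Suppose $G(\mu,\nu,z)>t>0$, and fix a sufficiently large $\ell$. For all large $n$, the design has a realization $A$ such that:*

*(a) $A\in\mathcal A(\lfloor t\ell\rfloor,\gamma)$;*

*(b) $\|u\|_A^2\ge q_0(u)-\epsilon_n\|u\|_1^2$ for all $u$, and $|m_{j_0}-\mu|\le\epsilon_n$, where $\epsilon_n\to0$;*

*(c) the dim block has rank $n$.*

**Lemma 3.** *Take these matrices with $\theta=0$ and $\ell=k$, where $k$ is large enough that $c_k:=\nu_k/\mu>1$. Let $w^*=(s^*/k)\mathbf 1_B$ with $0<s^*\le s$, and put*
$$x^*=\min\{s^*,\ (s-s^*)/(c_k-1)\}.$$
*Then $\|\widehat w-w^*+(x^*/k)\mathbf 1_B\|_2\to0$ in probability as $n\to\infty$.*

Thus the decoder moves mass from the true support to the dim block until either the signal or the budget is exhausted.

## V. Numerical Results

We prove the numerical bounds in Corollary 1. Continuity, monotonicity and attainment of the supremum come from Lemma 4. In this section $\theta=0$.

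### A. The Critical Constant

Choose $\nu=1-\mu$ and $z=\alpha$. Then $b=\alpha^2$, $H_{\alpha,b}(z)=0$ and $\mu(1-\mu)=c/(1+c)^2$, so
$$G=\frac{(1+c)^2}{4}\left(1-\frac{\gamma(1+c)^2}{c}\right). \tag{4}$$
Taking $c=3$ gives $\tau(9/64)\ge1$.

Now let $\gamma=1/7$, and suppose that $G\ge1$ at an admissible triple. Put $W=z+c\alpha$. Since $H\ge0$, we have $W\ge2\sqrt{b+\gamma}$. The second branch of $H$ gives $z+\alpha\le W\sqrt{b/(b+\gamma)}$. Subtracting this from $W$ yields
$$\frac{\alpha(\nu-\mu)}\mu\ge2\big(\sqrt{b+\gamma}-\sqrt b\big). \tag{5}$$
Admissibility forces $1/2\le\nu<5/6$.

The left side of (5) is affine in $\nu$. At $\nu=1/2$, the inequality $\alpha x\le\frac34\alpha^2+\frac13x^2$ bounds it by
$$\tfrac5{12}-\tfrac5{12}\mu-\tfrac1{42\mu}\le\tfrac5{12}-2\sqrt{\tfrac5{504}}<0.22.$$
At $\nu=5/6$, the inequality $\alpha x\le\frac32\alpha^2+\frac16x^2$ bounds it by
$$\tfrac{11}9-\tfrac43\mu-\tfrac{149}{1512\mu}\le\tfrac{11}9-2\sqrt{\tfrac{149}{1134}}<0.5.$$
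So the left side is less than $0.84\nu-0.2$.

The right side equals $2\gamma/(\sqrt{b+\gamma}+\sqrt b)$. It is convex in $\nu$, because the denominator is positive and concave. At $\nu=0.72$ its value exceeds $0.413$ and its derivative lies in $[0.83,0.84]$. Its tangent there exceeds $0.84\nu-0.2$ on all of $[1/2,5/6]$. This contradicts (5), so $\tau(1/7)<1$.

### B. Small RE Constants

By Cauchy–Schwarz,
$$\frac{(z+c\alpha)^2}{b+\gamma}\le\frac{(z+\alpha)^2}b+\frac{(c-1)^2\alpha^2}\gamma.$$
Hence $G\le1+(c-1)^2\alpha^2/(4\gamma)$. The upper bound in (2) follows from $(c-1)^2\alpha^2\le(\mu-\gamma)/\mu^2\le1/(4\gamma)$.

For the lower bound take $\mu=2\gamma$, $\nu=1-2\gamma$ and $z+\alpha=b(c-1)\alpha/\gamma$. Cauchy–Schwarz is then an equality. For $\gamma\le1/12$ we have $z\ge\alpha$ and $b=\alpha^2$, so the second branch of $H$ is active. This gives $G=1+(1-4\gamma)^3/(16\gamma^2)$. ∎

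## VI. Conclusions

For matrices with entries in $[0,1]$, we found the asymptotically best RLP constant that an RE condition can guarantee. The same threshold decides whether ML tolerates an oversized radius in the worst case. The threshold is exact only as $k\to\infty$. We have not optimized the dependence of the error bounds on $\lambda_0$ or $\delta$, and we have not treated decoders with a fixed $\ell_1$ penalty.

## VII. Appendix A

### A. Useful Bounds

For $\alpha\ge0$, $b>0$, $c\ge1$ and $\kappa>0$, let
$$\Phi(\alpha,b,c,\kappa)=\sup_{z\ge0}\left[\frac{(z+c\alpha)^2}{4(b+\kappa)}-H_{\alpha,b}(z)\right]_+,$$
and set $\Phi=0$ when $b=0$. For $0\le\rho<\gamma-\theta$, let $T_\rho$ be the maximum of
$$\Phi(\alpha,\ v(\nu)+\rho,\ \nu/\mu,\ \gamma-\theta-\rho)$$
over $\mu\in[\gamma,1/2]$, $\nu\in[1/2,1]$ and $0\le\alpha\le\sqrt{v(\mu)+\rho}$.

**Lemma 4.** *We have $T_\rho\to T_0=T(\gamma,\theta)$ as $\rho\to0$. The supremum defining $T$ is positive and attained. The function $T$ is continuous, strictly increasing in $\theta$, and tends to infinity as $\theta\uparrow\gamma$. The function $\tau$ is strictly decreasing.*

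*Proof.* For $b>0$, the expression in brackets tends to $-\infty$ as $z\to\infty$, locally uniformly in the parameters. So $\Phi$ is continuous there. If $c^2b\le\kappa$, put $r=(z+\alpha)^2/(4b)$. The expression is then at most $(c^2b/\kappa)r-(r-1)_+\le c^2b/\kappa$. So $\Phi$ is also continuous at $b=0$. By compactness, $T_\rho$ is attained and is continuous in $(\rho,\gamma,\theta)$.

In $T_0$ we may assume $\alpha^2=v(\mu)$, because lowering $\mu$ increases $c$. Also $\Phi=0$ if $\alpha=0$ or $b=0$, whereas $G>0$ when $\nu=1-\mu$ and $z=\alpha$. Hence $T_0=T>0$, and an admissible triple attains it.

At that triple, increasing $\theta$ strictly increases $G$. For fixed $\mu<\nu$, the limit of $G$ as $\theta\uparrow\gamma$ is at least $[(z+c\alpha)^2-(z+\alpha)^2]/(4b)$, which is unbounded in $z$.

Finally, take a maximizer for $\theta=0$ and decrease $\gamma$. Keep $\nu$ and $z$, and lower $\mu$ so that $\alpha$ is unchanged. Then $b+\gamma$ is unchanged, $H$ does not increase, and $c$ increases. So $\tau$ is strictly decreasing. ∎

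The next lemma is Maurey's argument [10], in the form used in [12].

**Lemma 5.** *Let $A\in\mathcal A(K,\gamma)$. Let $\widehat x$ be the average of $r$ independent vectors, each equal to $\|x\|_1\operatorname{sign}(x_j)e_j$ with probability $|x_j|/\|x\|_1$, with $\widehat x=0$ if $x=0$. For every $u$,*
$$\mathbb Eq(u-x+\widehat x)\le q(u)+\|x\|_1^2/r.$$
*In particular, $q(u)\ge-\|u\|_1^2/K$.*

*Proof.* Since $\mathbb E\widehat x=x$, the left side equals $q(u)+\mathbb Eq(\widehat x-x)$. The last term is at most $\mathbb E\|\widehat x-x\|_A^2\le\|x\|_1^2/r$. For the second claim take $x=u$ and $r=K$, so that $\widehat x\in\mathbb C_K$. ∎

**Lemma 6.** *Let $A\in\mathcal A(K,\gamma)$ and $\epsilon,L>0$. Let $(U_j,I_j)\in\mathbb R\times\{0,1\}$ be independent, finitely valued pairs with $\mathbb EU_j=u_j$ and $\sum_j\mathbb EU_j^2\le LK$. Suppose that*
$$\sum_j\mathbb EI_j\le(1-\epsilon)K,\qquad\sum_j\mathbb E(2I_j-1)|U_j|\ge\epsilon K. \tag{6}$$
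*Then, with $C$ depending only on $\gamma,\epsilon,L$,*
$$q(u)+\sum_jv(m_j)\operatorname{Var}U_j\ge-C\sqrt K.$$

*Proof.* Since $q(u)\ge-LK$, we may assume that $K$ is large. At most $L\sqrt K$ indices have $\mathbb EU_j^2>\sqrt K$, and the sum of $\mathbb E|U_j|$ over them is at most $LK^{3/4}$. Replace these pairs by $(u_j,1)$. No variance increases, and (6) still holds with $\epsilon/2$.

Let $\Lambda=\operatorname{diag}(\operatorname{Var}U_j)$. Put $f=\Lambda m/(m^\top\Lambda m)$, or $f=0$ if $\Lambda=0$. Then $\|f\|_1\le1/\gamma$. The vector
$$V=U-f\,m^\top(U-u)$$
has mean $u$ and covariance $\Lambda'=\Lambda-fm^\top\Lambda$. We have $\Lambda'm=0$, $0\preceq\Lambda'\preceq\Lambda$ and $\operatorname{tr}\Lambda'\ge\operatorname{tr}\Lambda-\sqrt K$.

The matrix $\Sigma=A^\top A/n-mm^\top$ is positive semidefinite, and $\Sigma_{jj}\le m_j(1-m_j)$. Therefore
$$\mathbb Eq(V)=q(u)+\operatorname{tr}(\Sigma\Lambda')-\gamma\operatorname{tr}\Lambda'\le q(u)+\sum_jv(m_j)\operatorname{Var}U_j+\sqrt K. \tag{7}$$

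Let $\mathcal E$ be the event on which
$$\sum_jI_j\le K,\qquad\sum_j(2I_j-1)|U_j|\ge\epsilon K/4,\qquad\|V-U\|_1\le\epsilon K/4.$$
The two sums have variances at most $K$ and $LK$, and $\mathbb E\|V-U\|_1^2\le LK/\gamma^2$. By Chebyshev's inequality, $\Pr(\mathcal E^c)=O(1/K)$. On $\mathcal E$, the set $\{j:I_j=1\}$ shows that $V\in\mathbb C_K$, so $q(V)\ge0$.

By (6) and Cauchy–Schwarz, $\mathbb E\|U\|_1\le2\sum_j\mathbb EI_j|U_j|\le2\sqrt LK$. Also $\operatorname{Var}\|U\|_1\le LK$. Hence $\|V\|_1\le2\sqrt LK+W$ for some $W\ge0$ with $\mathbb EW^2=O(K)$. Lemma 5 now gives
$$\mathbb Eq(V)\ge-K^{-1}\mathbb E\big[\|V\|_1^2\mathbf 1_{\mathcal E^c}\big]\ge-O(1).$$
Combining this with (7) proves the lemma. ∎

The last bound follows the standard argument of [15].

**Lemma 7.** *For $w,w^*\in\Theta_s$,*
$$\overline Q(w)-\overline Q(w^*)\ge\frac{\|w-w^*\|_A^2}{2\lambda_{\max}}. \tag{8}$$
*For $R,h>0$, the probability that some $w\in\Theta_s$ satisfies*
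$$Q(w)\le Q(w^*),\qquad\|w-w^*\|_1\le R,\qquad\|w-w^*\|_A^2\ge h$$
*is at most $12\sigma_nR/h$.*

*Proof.* Inequality (8) follows from $a\log(a/b)-a+b\ge(a-b)^2/(2\max(a,b))$.

Put $\xi_i=y_i-\lambda_i(w^*)$, and let
$$Z=\sup\left|\frac1n\sum_i\xi_i\log\frac{\lambda_i(w)}{\lambda_i(w^*)}\right|,$$
where the supremum is over $w\in\Theta_s$ with $\|w-w^*\|_1\le R$. By (8), the event in question implies $Z\ge h/(2\lambda_{\max})$.

Symmetrization with independent signs $\varepsilon_i$ costs a factor of 2. By the contraction inequality [16, Theorem 4.12], applying 1-Lipschitz maps that vanish at zero at most doubles the expected supremum of an absolute Rademacher sum. Apply it conditionally on $\xi$, noting that the logarithm is $1/\lambda_0$-Lipschitz on $[\lambda_0,\infty)$. This gives
$$\mathbb EZ\le\frac{4R}{n\lambda_0}\mathbb E\max_j\Big|\sum_i\varepsilon_i\xi_ia_{ij}\Big|\le\frac{4R}{\lambda_0}\sqrt{\frac{2\lambda_{\max}\log(2p)}n}.$$
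Markov's inequality completes the proof. ∎

### B. Proof of Lemma 1

We may take $K=\lceil tk\rceil$. We may also assume $p>K$, since otherwise $\mathbb C_K=\mathbb R^p$. Suppose that $u$ has at most $k$ negative entries, $\|u\|_2^2=k$ and $\|u\|_A^2\le\theta k$. With $\kappa=\gamma-\theta$, we then have $q(u)\le-\kappa k$ and $|m^\top u|\le\|u\|_A\le\sqrt k$.

By Lemma 4, choose $0<\rho<\kappa$ with $T_\rho<t$. Put $v_j=v(m_j)+\rho\le1/2$. Let $\mathcal V$ be the infimum of $\sum_jv_j\operatorname{Var}U_j$ over independent, finitely valued pairs that satisfy $\mathbb EU_j=u_j$ and (6). We will show that, for a small fixed $\epsilon$ and all large $k$,
$$\mathcal V<(\kappa-\rho/2)k. \tag{9}$$
Pairs whose cost is below this bound have $\sum_j\mathbb EU_j^2\le k+k/\rho$. Lemma 6 then gives $-\rho k/2\ge-C\sqrt K$, which is false for large $k$. So it suffices to prove (9).

*Step 1: duality.* The cost and the constraints are linear in the laws of the pairs, and these laws range over convex sets. The constraints are strictly feasible for large $k$: take $I_1=1$ and $U_1=u_1\pm R$ with $R$ large, and $(U_j,I_j)=(u_j,0)$ for $j>1$. Lagrangian duality gives
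$$\mathcal V=\sup_{\alpha,\zeta\ge0}\mathcal D(\alpha,\zeta),\qquad\mathcal D=\sum_j\phi_j(|u_j|)-\zeta(1-\epsilon)K+\alpha\epsilon K,$$
where
$$\phi_j(x)=\inf_{\mathbb EY=x}\mathbb E\big[v_j(Y-x)^2+\min(\alpha|Y|,\ \zeta-\alpha|Y|)\big].$$
The function $\phi_j(x)+v_jx^2$ is the convex envelope of $v_jx^2+\min(\alpha|x|,\zeta-\alpha|x|)$. Taking convex conjugates, we obtain for $x\ge0$
$$\phi_j(x)=\sup_{z\ge0}\left[zx-\max\left\{\frac{(z-\alpha)_+^2}{4v_j},\frac{(z+\alpha)^2}{4v_j}-\zeta\right\}\right]-v_jx^2. \tag{10}$$

*Step 2: a bound on the sum.* We claim that for $\zeta>0$, and any $u$ with at most $k$ negative entries,
$$\sum_j\phi_j(|u_j|)\le\zeta kT_\rho+(\kappa-\rho)\|u\|_2^2+\frac{\sqrt\zeta}\gamma|m^\top u|. \tag{11}$$
Dividing $u$ and $\alpha$ by $\sqrt\zeta$ reduces this to the case $\zeta=1$.

Put $\omega_j=\min(\alpha,2\sqrt{v_j}-\alpha)\le1$. Then $\phi_j(x)\le\omega_jx$ for $x\ge0$. Indeed, the choice $Y=x$ gives the bound $\alpha x$. It also gives the bound $(2\sqrt{v_j}-\alpha)x$ when $x\ge v_j^{-1/2}$. For smaller $x$, that bound follows by taking $Y\in\{0,v_j^{-1/2}\}$ with mean $x$.

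If every $\omega_j\le0$, then (11) holds. Otherwise let $l$ maximize $\omega_j/m_j$. The nonnegative coordinates contribute at most
$$\frac{\omega_l}{m_l}\sum_{u_j\ge0}m_ju_j\le\frac{|m^\top u|}\gamma+\frac{\omega_l}{m_l}\sum_{u_j<0}m_j|u_j|.$$
There are at most $k$ negative coordinates. So it is enough to show, for every $j$ and $x\ge0$, that
$$\phi_j(x)+\frac{\omega_lm_j}{m_l}x-(\kappa-\rho)x^2\le T_\rho. \tag{12}$$

Set $\mu=\max\{\gamma,\min(m_l,1-m_l)\}$, $\nu=\max(m_j,1-m_j)$ and $c=\nu/\mu$. Then $v(\mu)=v(m_l)$, $v(\nu)=v(m_j)$ and $c\ge\max(1,m_j/m_l)$. Insert (10) and maximize over $x$. The left side of (12) is at most
$$\sup_{z\ge0}\left[\frac{(z+c\omega_l)^2}{4(v_j+\kappa-\rho)}-H_{\alpha,v_j}(z)\right].$$
If $\alpha\le\sqrt{v_l}$, then $\omega_l=\alpha$, and this is at most $T_\rho$ by definition.

Otherwise put $\alpha'=\sqrt{v_l}$, $\eta=\alpha-\alpha'$ and $z'=(z-\eta)_+$. Then $H_{\alpha',v_j}(z')\le H_{\alpha,v_j}(z)$. Since $\omega_l=\alpha'-\eta$ and $c\ge1$, we also have $z'+c\alpha'\ge z+c\omega_l$. So the supremum is again at most $T_\rho$. This proves (11).

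*Step 3: the dual value.* Suppose first that $\alpha^2\ge4\zeta$. The second branch in (10) gives $\phi_j\le\zeta-\alpha^2/(4v_j)\le-\alpha^2/4$. Since $p>K$,
$$\mathcal D\le K(\alpha\epsilon-\alpha^2/4)\le\epsilon^2K.$$

Now suppose that $\alpha^2<4\zeta$. Take $\epsilon$ so small that $(1-\epsilon)t-T_\rho\ge(t-T_\rho)/2$. By (11),
$$\mathcal D\le(\kappa-\rho)k-\tfrac12\zeta k(t-T_\rho)+\sqrt\zeta\Big(\frac{\sqrt k}\gamma+2\epsilon K\Big).$$
Maximizing over $\zeta$ gives $\mathcal D\le(\kappa-\rho)k+O(\epsilon^2k+1)$. The implied constant depends only on $\gamma,\theta,t$. Choosing $\epsilon$ small and then $k$ large proves (9). ∎

### C. Proof of Lemma 2

Consider one row. Its two blocks are uncorrelated, since each bright entry has conditional mean $\nu_\ell$ given the dim block.

The bright covariance matrix is invariant under permutations. It has trace $\ell\nu_\ell(1-\nu_\ell)$ and eigenvalue $\theta_\ell$ on $\mathbf 1_B$. For large $\ell$ we have $\theta_\ell<\nu_\ell(1-\nu_\ell)$, so its other eigenvalues are at least $\nu_\ell(1-\nu_\ell)$. The dim covariance matrix is $\mu(1-\mu)\frac N{N-1}(I-\mathbf 1\mathbf 1^\top/N)$. Hence
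$$\mathbb E\|u\|_A^2\ge q_0(u)-\|u\|_1^2/N.$$
By Hoeffding's inequality, with probability at least $1-2/p^2$, every entry of $A^\top A/n$ is within $\sqrt{2\log p/n}$ of its mean. Since $m_{j_0}$ is a diagonal entry, this gives (b).

Center the rows of the dim block and scale them to unit length. Two distinct rows have expected squared inner product $1/(N-1)$. The expected squared Frobenius distance from their Gram matrix to $I$ is thus at most $n^2/(N-1)\to0$. So (c) holds with probability tending to one.

For (a), choose $\gamma'>\gamma$ so that the triple remains admissible and $G>t$ still holds with $\gamma'$ in place of $\gamma$. In the rest of the proof, evaluate $\alpha,b,c,G$ at $(\gamma',\theta_\ell,\mu,\nu_\ell,z)$. For large $\ell$, the difference $G-t$ stays above a positive constant. We show that
$$q_0(u)-\gamma'\|u\|_2^2=M^2+b\|u_B\|_2^2+\alpha^2\|u_D\|_2^2-(b+\gamma'-\theta_\ell)\frac{X^2}\ell \tag{13}$$
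is nonnegative on $\mathbb C_K$, where $K=\lfloor t\ell\rfloor$.

This is clear if $X=0$. Otherwise rescale $u$ so that
$$\frac X\ell=\frac{z+c\alpha}{2(b+\gamma'-\theta_\ell)}.$$
Let $h(x)=\min(\alpha|x|,1-\alpha|x|)$. If $S$ witnesses $u\in\mathbb C_K$, then
$$\sum_jh(u_j)\le|S|-\alpha\|u_S\|_1+\alpha\|u_{S^c}\|_1\le K.$$
For all real $x$, completing squares gives
$$bx^2+h(x)\ge zx-H_{\alpha,b}(z),\qquad\alpha^2x^2+h(x)\ge\alpha|x|.$$
Apply the first inequality on $B$ and the second on $D$. Since $\|u_D\|_1\ge cX-|M|/\mu$, expression (13) is at least
$$\ell G-K+M^2-\frac{\alpha|M|}\mu\ge\ell(G-t)-\frac{\alpha^2}{4\mu^2}.$$
This is positive for large $\ell$.

Finally, $\|u\|_1^2\le4K\|u\|_2^2$ on $\mathbb C_K$. So (b) implies (a) once $4K\epsilon_n\le\gamma'-\gamma$. ∎

### D. Proof of Lemma 3

Let $u=\widehat w-w^*$. Lemma 7 with $R=2s$ gives $\|u\|_A=o_P(1)$. By Lemma 2(b), $q_0(u)=o_P(1)$. Hence
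$$M=o_P(1),\qquad\|u-(X/k)\mathbf 1_B\|_2=o_P(1).$$
The first relation gives $\sum_ju_j=-(c_k-1)X+o_P(1)$. Feasibility of $\widehat w$ therefore implies $-X\le x^*+o_P(1)$.

The reverse inequality follows if $\|\widehat w\|_1=s$, or if $\widehat w_j=0$ for some $j\in B$. Suppose that neither holds. The gradient of $Q$ at $\widehat w$ is $g=A^\top r/n$, where $r_i=1-y_i/\lambda_i(\widehat w)$. Optimality gives $g\ge0$ and $g_B=0$.

By (3), $Au^\circ=0$, so $g^\top u^\circ=0$. Since $u^\circ$ is positive on $D$, it follows that $g_D=0$. Lemma 2(c) then gives $r=0$. This is impossible if some $y_i=0$, an event of probability at least $1-(1-e^{-\lambda_{\max}})^n\to1$. ∎

### E. Proof of Theorem 1

Lemma 4 gives the claims about the root. If $T(\gamma,\theta)<t$, then Lemma 1 and (8) give $\beta_{s,k}(A)\ge\theta/(2\lambda_{\max})$ for all large $k$ and all $A\in\mathcal A(K,\gamma)$.

Suppose instead that $T(\gamma,\theta)>t$. By continuity, there is an admissible triple with $\mu$ rational, $\mu<\nu$ and $G>t'>t$. Apply Lemma 2 with $t'$ and $\ell=k-1$. For large $k$, the resulting matrices belong to $\mathcal A(K,\gamma)$. For small $\eta>0$, put
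$$w^*=(s-\eta\ell/\mu)e_{j_0}+\eta\mathbf 1_B,\qquad w=w^*+\eta u^\circ.$$
Both vectors lie in $\Theta_s$, and $w^*$ is $k$-sparse.

By (3), their rates differ only in rows with $a_{ij_0}=1$. In those rows, both rates tend to $\lambda_{\max}$ as $\eta\to0$. A second-order expansion gives
$$\beta_{s,k}(A)\le\frac{\|u^\circ\|_A^2}{2\lambda_{\max}\|u^\circ\|_2^2}\le\frac{d^2m_{j_0}}{2\lambda_{\max}\ell}.$$
As $n\to\infty$, the right side tends to $\theta_\ell/(2\lambda_{\max})\le\theta/(2\lambda_{\max})$. It is exactly zero when $\theta=0$, which proves (a). Letting $\theta$ approach $\theta^*$ in the two bounds, and using $\beta_{s,k}\ge0$ when $\theta^*=0$, proves (b). ∎

### F. Proof of Theorem 2

(a) Choose $\theta>0$ with $T(\gamma,\theta)<t$. For $w\in\Theta_s$, write $u=w-w^*=u_+-u_-$. Lemma 1 gives $\|u_-\|_1\le\sqrt{k/\theta}\,\|u\|_A$. Also
$$\gamma\|u_+\|_1\le m^\top u_+\le\|u_-\|_1+\|u\|_A.$$
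Together these give $\|u\|_1\le3\gamma^{-1}\sqrt{k/\theta}\,\|u\|_A$.

Suppose $\|\widehat w-w^*\|_A\ge\epsilon$. By convexity, some $w$ on the segment from $w^*$ to $\widehat w$ has $\|w-w^*\|_A=\epsilon$ and $Q(w)\le Q(w^*)$. By Lemma 7, this has probability at most $36\sigma_n\sqrt{k/\theta}/(\gamma\epsilon)$. Set this bound equal to $\delta$ and apply Lemma 1 again. The claim follows with $C=36/(\gamma\theta)$.

(b) Choose a triple for Lemma 2 with $\theta=0$ and $G>t$. Apply Lemma 3 with $s^*=\gamma s$. Since $c_k<1/\gamma$, we have $x^*=s^*$. ∎

### G. Proof of Theorem 3

(a) Let $u=w-w^*$ with $w\in\Theta_s$. We first show that
$$\|u\|_A^2\ge\frac\gamma2\|u\|_2^2-\frac{16\Delta^2}{\gamma k}. \tag{14}$$
This is immediate if $p\le k$. Otherwise choose $S\supseteq\operatorname{supp}w^*$ with $|S|=k$, so that $\|u_{S^c}\|_1\le\|u_S\|_1+\Delta$.

Put $r=\lfloor\gamma k/4\rfloor\ge\gamma k/8$, and let $S_0$ index the $r$ entries of $u_S$ of smallest magnitude. Let $x=u_{S_0}+\eta u_{S^c}$, where $\eta\in[0,1]$ satisfies $\eta\|u_{S^c}\|_1=\min(\Delta,\|u_{S^c}\|_1)$. Draw $\widehat x$ as in Lemma 5.

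The set $(S\setminus S_0)\cup\operatorname{supp}\widehat x$ has at most $k$ elements. The vector $u-x+\widehat x$ has $\ell_1$ mass at least $\|u_S\|_1$ on this set, and at most $\|u_S\|_1$ off it. It therefore lies in $\mathbb C_k$, and Lemma 5 gives $q(u)\ge-\|x\|_1^2/r$. Since $\|x\|_1\le r\|u\|_2/\sqrt k+\Delta$, inequality (14) follows.

If $\|u\|_2=\epsilon\ge8\Delta/(\gamma\sqrt k)$, then $\|u\|_A^2\ge\gamma\epsilon^2/4$ and $\|u\|_1\le3\sqrt k\,\epsilon$. Convexity and Lemma 7 give
$$\Pr\{\|\widehat w-w^*\|_2\ge\epsilon\}\le\frac{144\,\sigma_n\sqrt k}{\gamma\epsilon},$$
which proves (a).

(b) The value (4) exceeds one exactly when
$$\gamma<\frac{c(c-1)(c+3)}{(1+c)^4},$$
and this condition also ensures admissibility. For $c=1+8\gamma$ it reads $(1+c)^4-8c(c+3)<0$. The left side is convex in $c$ and negative at $c=1$ and $c=1.8$. So the condition holds for $\gamma\le1/10$.

Choose a rational $c$ slightly below $1+8\gamma$, and set $\mu=1/(1+c)$, $\nu=1-\mu$ and $z=\alpha$. Apply Lemmas 2 and 3 with $t=1$ and $s^*=s-\Delta$. For large $k$ we have $0<c_k-1\le8\gamma$, and the error converges in probability to
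$$\frac{x^*}{\sqrt k}\ge\min\left\{\|w^*\|_2,\ \frac\Delta{8\gamma\sqrt k}\right\}.\qquad∎$$
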